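# A NOTE ON THE LIMITS OF FIXED POINT METHODS FOR DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider deconvolution on $\mathbb R^d$ with noise distribution $(1-\alpha)\delta+\alpha g$. We study the methods that invert the convolution by applying a polynomial in $g$, such as the fixed point method of Duval. We determine what they can guarantee in $L_p$, $1\le p<\infty$, uniformly in the density $g$. For even $g$ and $\alpha<1/2$, the best convergence factor is given by the Green function of an explicit convex set. As $\alpha\to1/2$, the number of convolutions needed per digit of accuracy is of order $(1-2\alpha)^{-\nu_p}$, where $\nu_p=\pi/(2\pi-2\arcsin|1-2/p|)$. For $g$ with a nonnegative Fourier transform, the restriction $\alpha<1/2$ becomes $\alpha<1/a_p$, with $a_p$ explicit, and no polynomial method converges uniformly beyond this threshold. The lower bounds come from a construction that also gives the $L_p$ spectrum of a generic symmetric probability measure. For $p>1$ we deduce bounds for plug-in density estimators, in the worst case over $g$ and over the preliminary estimator.

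**Keywords.** Density deconvolution. Fixed point method. Lower bounds. Spectrum of a measure.

**AMS Classification.** 62G07, 65J10, 42A85, 47A12.

## 1. INTRODUCTION

**1.1. Statistical setting.** Let $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where the $X_i$ and $\varepsilon_i$ are independent random vectors of $\mathbb R^d$. The $X_i$ have an unknown density $f$. The $\varepsilon_i$ have the known distribution
$$G(dx)=(1-\alpha)\delta(dx)+\alpha g(x)dx,$$
where $0<\alpha<1$ and $g$ is a density. The observations therefore have density $\mathbf P[f]=G\star f$.

Duval [1] recovers $f$ by iterating
$$\mathbf T[h]=\mathbf P[f]+h-\mathbf P[h],$$
with an estimator in place of $\mathbf P[f]$. In spectroscopy this iteration is named after van Cittert [20]. Whatever $g$ is, $\mathbf T$ is $2\alpha$-Lipschitz on $L_p$ and on Besov spaces. Hence, if $\alpha<1/2$, about $\log n/(2\log(1/(2\alpha)))$ convolutions bring the deterministic error down to $n^{-1/2}$. Remark 1 of [1] suggests that the factor 2 is sharp and that $\mathbf T$ is of no use when $\alpha\ge1/2$.

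The model goes back to Hesse [7]. Its minimax rates were obtained by Lepski and Willer [10, 11] when the Fourier transform $\mathcal F[G]$ is bounded away from zero. They are those of direct observation, so the exponents in [1] cannot be improved. Two questions remain about the method. How many convolutions does a guarantee that is uniform in $g$ require, and for which $\alpha$ does such a guarantee exist?

We answer them for two standard classes of noise. In both cases the answer depends on the index $p$ of the loss.

Firstly, let $g$ range over even densities and let $\alpha<1/2$. We find the best convergence factor of a polynomial method (Theorem 2). The lower bound holds even if the polynomial is chosen with knowledge of $f$ and $g$. Near $\alpha=1/2$ the cost per digit is of order $(1-2\alpha)^{-\nu_p}$, with $\nu_1=1$, $\nu_2=1/2$ and, for instance, $\nu_4=3/5$.

Secondly, let $g$ range over *positive definite* densities, meaning that $\mathcal F[g]\ge0$. The asymptotic factor of Duval's iteration is then exactly $a_p\alpha$, for an explicit $a_p\in[1,2]$ (Theorem 3). For $p=4$ the iteration converges uniformly when $\alpha<8/9$. When $\alpha\ge8/9$ no polynomial method does, although $\mathcal F[G]\ge1-\alpha$.

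Theorem 4 transfers these results to plug-in estimators that are required to work with every preliminary estimator of a given risk.

**1.2. Strategy.** For a polynomial $q(z)=\sum q_jz^j$ and a probability measure $\mu$, put $q(\mu)=\sum q_j\mu^{\star j}$, with $\mu^{\star0}=\delta$. A *$K$-step approximation* of $f$ is a function $H(g)\star\mathbf P[f]$, where $H$ is a real polynomial of degree at most $K$. With $\beta=(1-\alpha)/\alpha$, its error is
$$f-H(g)\star\mathbf P[f]=q(g)\star f,\qquad q(z)=1-(1-\alpha+\alpha z)H(z).\tag{1}$$
We call $q$ the *residual*. The residuals are exactly the real polynomials of degree at most $K+1$ with $q(-\beta)=1$. Duval's method is
$$H_K(z)=\sum_{k=0}^K\alpha^k(1-z)^k,\qquad q(z)=(\alpha(1-z))^{K+1}.$$
The Chebyshev and conjugate gradient methods also produce approximations of this form.

The choice of $q$ from a set containing the spectrum is classical (see Golub and Varga [5], Eiermann *et al.* [2], Toh and Trefethen [18], or the survey of Saad [16]). The difficulty is to find the right set. For an even density, Wiener's lemma places the spectrum in $[-1,1]$ for every $p$. We show that, for $p\ne2$, uniform bounds are governed by a larger set $\Omega_p$.

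That $\Omega_p$ is large enough follows from a known reduction of symmetric Markov operators to a two-point space (see Liskevich and Perelmuter [12] and Haase *et al.* [6]). The angle $\arcsin|1-2/p|$ is that of [12], and Kunstmann [9] showed that spectra of Neumann Laplacians can reach it. The constant $a_p$ appears in inequalities of Liskevich and Semenov [13, 14] for Dirichlet forms; we need a version for the complex modulus, which is Lemma 1. Eskenazis and Ivanisvili [3] combine the same angle with conformal maps to prove Bernstein–Markov inequalities on the discrete cube.

Our main task is to show that convolutions fill all of $\Omega_p$, already in dimension one. For $p=1$ this is a form of the Wiener–Pitt phenomenon [21], and we borrow from its classical treatment the use of rationally independent points (Rudin [15], Chapter 5). For $p\ne2$, spectra larger than the closed range of the Fourier transform are known from Igari [8] and Zafran [22]. Related $\ell_1$ pseudospectra of the walk on the cube are discussed by Trefethen and Embree [19]. To our knowledge, the exact spectrum in Theorem 1 for $p\ne1,2$ and the resulting lower bounds are new.

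## 2. MAIN RESULTS

**2.1. Preliminary on the spectrum of a symmetric measure.** Throughout, $d\ge1$ and $1\le p<\infty$. We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R^d)$ and $\|\sigma\|_{p\to p}$ for the norm of convolution by $\sigma$. Set
$$\gamma=\Big|1-\frac2p\Big|,\qquad\theta=\arcsin\gamma,\qquad\nu_p=\frac{\pi}{2(\pi-\theta)},$$
$$\kappa_p=\sup_{b\ge0}\frac{\sinh\gamma b}{\cosh b},\qquad a_p=1+\kappa_p^2,$$
and define
$$\Omega_p=\overline{\operatorname{conv}}\Big\{\frac{\cosh(\gamma b+it)}{\cosh b}:\ b,t\in\mathbb R\Big\}.\tag{2}$$
This set is symmetric about both axes and lies in the closed unit disc. It contains $[-1,1]$ and $[-i\kappa_p,i\kappa_p]$. It is the disc if $p=1$ and the segment $[-1,1]$ if $p=2$.

Let $\mathcal S$ be the Polish space of symmetric probability measures on $\mathbb R^d$, with the topology of weak convergence.

**Theorem 1.**

(1) *For every $\mu\in\mathcal S$, the spectrum of convolution by $\mu$ on $L_p(\mathbb R^d)$ is contained in $\Omega_p$. It equals $\Omega_p$ for all $\mu$ in a dense $G_\delta$ subset of $\mathcal S$.*

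(2) *For every polynomial $q$ of degree at most $m$,*
$$\max_{\Omega_p}|q|\le\sup_g\|q(g)\|_{p\to p}\le4e(m+1)\max_{\Omega_p}|q|,$$
*where the supremum is over even densities.*

**2.2. The best convergence factor for even noise.** Let $\Phi$ map the exterior of $\Omega_p$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$. Let $V=\log|\Phi|$ be the Green function, extended by $0$ on $\Omega_p$. For $\alpha<1/2$ we have $\beta>1$, and we put
$$\lambda_p(\alpha)=V(-\beta)=V(\beta)>0.$$
In particular $\lambda_1(\alpha)=\log\beta$ and $\lambda_2(\alpha)=\operatorname{arccosh}\beta$.

**Theorem 2.** *Let $0<\alpha<1/2$, $K\ge0$ and $\lambda=\lambda_p(\alpha)$.*

(1) *There are densities $f,g\in C_c^\infty(\mathbb R^d)$, with $g$ even, such that every polynomial $H$ of degree at most $K$ satisfies*
$$\|f-H(g)\star\mathbf P[f]\|_p\ge\tfrac14e^{-(K+1)\lambda}\|f\|_p.$$

(2) *There is a real polynomial $H$ of degree at most $K$, depending only on $(p,\alpha,K)$, such that for every even density $g$ and every $f\in L_p$,*
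$$\|f-H(g)\star\mathbf P[f]\|_p\le120\big(1+(K+1)\lambda\big)e^{-(K+1)\lambda}\|f\|_p.$$

(3) *There is $C_p<\infty$ such that, for $1/4\le\alpha<1/2$,*
$$(1-2\alpha)^{\nu_p}\le\lambda_p(\alpha)\le C_p(1-2\alpha)^{\nu_p}.$$

**2.3. The threshold for positive definite noise.** The Lipschitz constant of $\mathbf T^{\circ K}$ on $L_p$ is $\|\alpha^K(\delta-g)^{\star K}\|_{p\to p}$.

**Theorem 3.** *Let $0<\alpha<1$ and let $g$ range over positive definite densities.*

(1) *For every $K\ge1$,*
$$(a_p\alpha)^K\le\sup_g\|\alpha^K(\delta-g)^{\star K}\|_{p\to p}\le e(K+1)(a_p\alpha)^K.$$

(2) *We have*
$$\inf_g\ \inf_{\|h\|_p=1}\|\mathbf P[h]\|_p=\max(1-a_p\alpha,0).$$

(3) *If $\alpha\ge1/a_p$, then for every $K$ there are densities $f,g\in C_c^\infty(\mathbb R^d)$, with $g$ positive definite, such that every polynomial $H$ of degree at most $K$ satisfies*
$$\|f-H(g)\star\mathbf P[f]\|_p\ge\tfrac14\|f\|_p.$$

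**Remark 1.** Theorems 2 and 3 also hold for the norm of $\mathcal B^s_{p\infty}(\mathbb R^d)$, $s>0$, used in Proposition 1 of [1]. Bounds valid for all functions transfer because convolution commutes with derivatives and differences. For the examples, dilate $g$ and the smooth test function by the same large factor. The terms of the test function's norm that involve derivatives or differences then become negligible, and the proof of Lemma 5 leaves room in the constant $1/4$.

**2.4. Estimation of $f$.** Since convolution is not local, we measure the loss on the whole space.

**Assumption 1.** *We have $1<p<\infty$. The set of densities $\mathcal G$ is bounded in $L_p$, is stable under convolution by probability measures, and contains a compactly supported density $f_0$. There are positive numbers $r_n\to0$ and an estimator $\widehat P_0$, based on $n$ direct observations, such that*
$$\sup_{h\in\mathcal G}\big(\mathbb E_h\|\widehat P_0-h\|_p^p\big)^{1/p}\le r_n/2.$$

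For $p>1$, the Besov balls of Theorem 1 of [1] satisfy this assumption when their radius is large enough. One can then take for $r_n$ a negative power of $n$ (see Goldenshluger and Lepski [4]).

Let $\mathcal E_n$ be the set of all estimators whose maximal risk over $\mathcal G$, in the above sense, is at most $r_n$. We apply them to $Y_1,\dots,Y_n$. The risk guaranteed by a polynomial $H$ is
$$R_n(g,H)=\sup_{\widehat P\in\mathcal E_n}\ \sup_{f\in\mathcal G}\big(\mathbb E\|H(g)\star\widehat P-f\|_p^p\big)^{1/p}.$$

**Theorem 4.** *Suppose that Assumption 1 holds.*

(1) *Fix $1/4\le\alpha<1/2$ and $A>1/(1-2\alpha)$. Let $K_n$ be the least $K$ such that, for every even density $g$, some $H$ of degree at most $K$ satisfies $R_n(g,H)\le Ar_n$. Then*
$$c_p(1-2\alpha)^{-\nu_p}\le\liminf_n\frac{K_n}{\log(1/r_n)}\le\limsup_n\frac{K_n}{\log(1/r_n)}\le(1-2\alpha)^{-\nu_p},$$
*where $c_p>0$ depends only on $p$. If $g$ ranges over all densities instead, then $K_n\sim\log(1/r_n)/\log\beta$.*

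(2) *Let $g$ range over positive definite densities. If $\alpha<1/a_p$ and $K\ge c\log(1/r_n)/\log(1/(a_p\alpha))$ for a fixed $c>1$, then Duval's method satisfies*
$$\sup_gR_n(g,H_K)\le\frac{1+o(1)}{1-a_p\alpha}\,r_n.$$
*If $\alpha\ge1/a_p$, then $r_n^{-1}\sup_g\inf_HR_n(g,H)\to\infty$, where $H$ may have any degree.*

The proofs are given in Section 5.

## 3. DISCUSSION

**3.1. Discussion on the number of iterations.** In [1] the number of steps is chosen to make the deterministic error of order $n^{-1/2}$, up to logarithms. By Theorem 2, the least number of steps that guarantees a relative error $n^{-1/2}$, for all even $g$ and all densities $f\in L_p$, is asymptotic to
$$\frac{\log n}{2\lambda_p(\alpha)}.$$

Section 3.2 of [1] also mentions a series expansion, whose residual is $(-z/\beta)^{K+1}$. Its factor $\alpha/(1-\alpha)$ is smaller than $2\alpha$, and it needs about half as many steps when $\alpha$ is close to $1/2$. This factor is optimal over all densities by Theorem 4. For $p=1$ it is optimal even over even densities, by Theorem 2.

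**3.2. Scope of the lower bounds.** Like the contraction property in [1], our statements are uniform in $g$. The unfavourable density depends on $K$ or on $n$, and this cannot be avoided. For a fixed density, the spectrum is the closure of the range of $\mathcal F[g]$. Duval's iteration then converges for every $\alpha<1$ if $g$ is positive definite, with constants that depend on $g$. If singular measures are allowed, a single $\mu$ from Theorem 1 satisfies $\|q(\mu)\|_{p\to p}\ge\max_{\Omega_p}|q|$ in all degrees.

The lower bounds of Theorem 4 use the supremum over $\widehat P$. They do not exclude that a particular preliminary estimator does better on a particular smoothness class. They do not apply to procedures that are not of plug-in type, such as that of [11].

**3.3. Link with nonlinear iterations.** Consider a scheme
$$h_0=\mathbf P[f],\qquad h_j=g\star\varphi_j(h_0,\dots,h_{j-1})\quad(1\le j\le K),\qquad\widetilde f=\varphi_{K+1}(h_0,\dots,h_K),$$
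where the $\varphi_j$ are $C^1$ functions applied pointwise. Let $(f_*,g)$ be the pair given by Theorem 2(1), and let $u=f_*-f_*(\cdot-y)$ with $|y|$ large. Take a bounded density $f$ that equals a positive constant on a much larger ball.

Since $g$ has compact support, all the $h_j$ are constant on the region that a perturbation by $u$ can reach. The derivative of $f\mapsto f-\widetilde f$ in the direction $u$ is therefore $q(g)\star u$, for a residual $q$ of degree at most $K+1$. Hence this error map has $L_p$ Lipschitz constant at least $\frac14e^{-(K+1)\lambda_p(\alpha)}$ on bounded densities.

## 4. NUMERICAL VALUES

The constants are unchanged when $p$ is replaced by its conjugate exponent. Table 1 is computed from their definitions.

| $p$ | $2$ | $3$ or $3/2$ | $4$ or $4/3$ | $6$ or $6/5$ | $1$ |
|---|---|---|---|---|---|
| exponent $\nu_p$ | $1/2$ | $0.561$ | $3/5$ | $0.651$ | $1$ |
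| threshold $1/a_p$ | $1$ | $0.951$ | $8/9$ | $4/5$ | $1/2$ |

TABLE 1. The exponent for even noise and the threshold for positive definite noise.

For $\alpha=0.49$, the largest value simulated in [1], we have $\log(1/(2\alpha))\approx0.020$, whereas $\lambda_1(\alpha)\approx0.040$ and $\lambda_2(\alpha)\approx0.285$.

## 5. PROOFS

The letters $C$ and $C_p$ denote constants whose values may change. We work with complex functions. For a real measure $\sigma$, the quantity $\|\sigma\star u\|_p^p$ is a fixed multiple of $\int_0^{2\pi}\|\sigma\star\operatorname{Re}(e^{it}u)\|_p^p\,dt$. So the supremum and the infimum of $\|\sigma\star u\|_p/\|u\|_p$ are the same over real and over complex $u$.

**5.1. Preliminary.**

**Lemma 1.** *If $1<p<\infty$, then for all real $b$ and $t$,*
$$|\cosh b-\cosh(\gamma b+it)|\le a_p(\cosh b-\cos t).$$

*Proof of Lemma 1.* We may assume that $b>0$ and $\gamma>0$. The case $t=\pi$ follows from
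$$\frac{\cosh b+\cosh\gamma b}{\cosh b+1}=1+\frac{\sinh^2(\gamma b/2)}{\cosh^2(b/2)}\le a_p.$$
For general $t$, writing the difference of hyperbolic cosines as a product gives
$$|\cosh b-\cosh(\gamma b+it)|^2=\big(\cosh((1+\gamma)b)-\cos t\big)\big(\cosh((1-\gamma)b)-\cos t\big).$$
Put $A=\cosh((1+\gamma)b)-\cosh b>0$ and $B=\cosh b-\cosh((1-\gamma)b)>0$. With $x=1/(\cosh b-\cos t)$, it suffices to prove that
$$Q_b(x):=(1+Ax)(1-Bx)\le a_p^2\qquad\text{for }x\ge x_0(b):=\frac1{\cosh b+1}.$$
We have just checked this at $x=x_0(b)$.

We have $A-B=2\cosh b\,(\cosh\gamma b-1)$ and $A+B=2\sinh b\sinh\gamma b$. The concave quadratic $Q_b$ therefore attains its maximum at
$$x_1(b)=\frac{A-B}{2AB}=\frac{\cosh b}{\cosh2b-\cosh\gamma b},$$
and the maximum is
$$\frac1{1-r(b)^2},\qquad r(b)=\frac{A-B}{A+B}=\frac{\tanh(\gamma b/2)}{\tanh b}.$$
The function $r$ is increasing, because $b(\log r)'(b)=\gamma b/\sinh\gamma b-2b/\sinh2b>0$.

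If $x_1(b)\le x_0(b)$, then $Q_b$ decreases on $[x_0(b),\infty)$ and we are done. Otherwise, since $x_1/x_0\to1/2$ at infinity, there is $b'>b$ with $x_1(b')=x_0(b')$. Then $\max Q_b\le\max Q_{b'}=Q_{b'}(x_0(b'))\le a_p^2$. $\square$

**Lemma 2.** *Let $\mu\in\mathcal S$ and let $S$ be convolution by $\mu$ on $L_p$. Let $\Omega=\Omega_p$. For $\zeta\notin\Omega$, the operator $\zeta-S$ is invertible and*
$$\|(\zeta-S)^{-1}\|\le1/\operatorname{dist}(\zeta,\Omega).$$
*If $\mathcal F[\mu]\ge0$, the same holds with $\Omega=\{z:|1-z|\le a_p\}$.*

*Proof of Lemma 2.* For $p=1$, use $\|S\|\le1$ and $\|I-S\|\le2=a_1$. Let $p>1$ and $\|u\|_p=1$. Put $u^*=\bar u|u|^{p-2}$ and $v=u|u|^{p/2-1}$, both equal to $0$ where $u=0$, and let $z=\int(Su)u^*$. By symmetry of $\mu$,
$$z=\iint\tfrac12\big(u(x+y)u^*(x)+u(x)u^*(x+y)\big)\,dx\,\mu(dy),$$
$$1=\iint\tfrac12\big(|u(x)|^p+|u(x+y)|^p\big)\,dx\,\mu(dy).$$
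Where $u(x)u(x+y)\ne0$, write $|u(x)|^p=we^b$ and $|u(x+y)|^p=we^{-b}$, and let $t$ be the argument of $u(x+y)/u(x)$. The two integrands are then $w\cosh((1-2/p)b+it)$ and $w\cosh b$. Elsewhere the first integrand vanishes. Thus $z$ is an average of points of $\Omega_p$, and $z\in\Omega_p$.

Moreover $\frac12|v(x)-v(x+y)|^2=w(\cosh b-\cos t)$. By Lemma 1, the two integrands differ by at most $\frac{a_p}2|v(x)-v(x+y)|^2$. This also holds where $u(x)u(x+y)=0$, since $a_p\ge1$. Hence
$$|1-z|\le\frac{a_p}{(2\pi)^d}\int(1-\mathcal F[\mu])\,|\mathcal F[v]|^2,$$
which is at most $a_p$ when $\mathcal F[\mu]\ge0$.

In both cases $z\in\Omega$, and Hölder's inequality gives
$$\|(\zeta-S)u\|_p\ge|\zeta-z|\ge\operatorname{dist}(\zeta,\Omega).$$
The points of $\mathbb C\setminus\Omega$ at which $\zeta-S$ is invertible form a nonempty open set. By the last bound this set is also relatively closed. Since $\mathbb C\setminus\Omega$ is connected, the lemma follows. $\square$

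**Lemma 3.** *We have $V(1+x)\ge(x/2)^{\nu_p}$ for $0<x\le2$, and $V(z)\le C_p|z-1|^{\nu_p}$ for all $z$.*

*Proof of Lemma 3.* By the Cauchy–Schwarz inequality and $|\sinh\gamma b|\le\gamma|\sinh b|$,
$$\cos\theta\,|\sinh\gamma b\,\sin t|+\sin\theta\,\cosh\gamma b\,\cos t\le(\sinh^2\gamma b+\gamma^2)^{1/2}\le\sin\theta\,\cosh b.$$
So $\Omega_p$ lies in the sector $|\arg(1-z)|\le\theta$. The function $w\mapsto V(1+w^{1/\nu_p})$ is then positive and harmonic on the right half-plane. Harnack's inequality gives $V(1+x)\ge(x/2)^{\nu_p}V(3)$ for $x\le2$. Since $\Omega_p$ lies in the unit disc, $V(3)\ge\log3>1$.

It is enough to prove the upper bound near $z=1$. It is clear for the disc and for the segment, so let $0<\theta<\pi/2$. Taking $t=b\cos\theta$ in (2) gives the points
$$1-b^2e^{-i\theta}\cos\theta+O(b^4).$$
By convexity and symmetry, $\Omega_p$ contains $1-x+iy$ whenever $x\ge0$ is small and $|y|\le x\tan\theta-Cx^2$.

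Let $L$ be the lens bounded by two circular arcs that meet the real axis at $1-\ell$ and $1$ with angle $\theta$. The arcs have curvature $2\sin\theta/\ell$, so $|y|\le x\tan\theta-x^2\sin\theta/\ell$ on $L$. Thus $L\subset\Omega_p$ for small $\ell$, and $V$ is at most the Green function of the exterior of $L$. That function is
$$\log\Big|\frac{1+w}{1-w}\Big|,\qquad w=\Big(\frac{z-1}{z-1+\ell}\Big)^{\nu_p},$$
which is $O(|z-1|^{\nu_p})$ near $1$. $\square$

We shall use three more standard facts. Let $q$ have degree at most $m$, with $m\ge1$. The maximum principle applied to $q/\Phi^m$ gives the Bernstein–Walsh inequality
$$|q(z)|\le e^{mV(z)}\max_{\Omega_p}|q|.\tag{3}$$

Next, let $\Psi=\Phi^{-1}$ and $R=1+1/m$. Koebe's one-quarter theorem gives $\operatorname{dist}(\Psi(w),\Omega_p)\ge(|w|-1)|\Psi'(w)|/4$. Hence, for continuous $F$,
$$\frac1{2\pi}\oint_{|\Phi|=R}\frac{|F(\zeta)|\,|d\zeta|}{\operatorname{dist}(\zeta,\Omega_p)}\le\frac{4(m+1)}{2\pi}\int_0^{2\pi}|F(\Psi(Re^{it}))|\,dt.\tag{4}$$

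Finally, for a probability measure $\mu$ and $|z|\le1$, a telescoping sum gives
$$\|q(\mu)\star u-q(z)u\|_p\le\Big(\sum_jj|q_j|\Big)\|\mu\star u-zu\|_p.\tag{5}$$

**5.2. Construction of the unfavourable noise.** For $\mu\in\mathcal S$ define
$$\eta(\mu,z)=\inf\big\{\|\mu\star u-zu\|_p:\ u\in C_c^\infty,\ \|u\|_p=1\big\},\qquad\eta(\mu)=\max_{z\in\Omega_p}\eta(\mu,z).$$

**Lemma 4.** *For every $\epsilon>0$, the set $\{\mu:\eta(\mu)<\epsilon\}$ is open and dense in $\mathcal S$. In particular, it contains even densities of class $C_c^\infty$ arbitrarily close to any element of $\mathcal S$.*

*Proof of Lemma 4.* For $u\in L_p$, the map $y\mapsto u(\cdot-y)$ is bounded and continuous with values in $L_p$. So $\mu\mapsto\mu\star u$ is continuous, and $\eta(\cdot,z)$ is upper semicontinuous. Since $\eta(\mu,\cdot)$ is 1-Lipschitz, a finite net of $\Omega_p$ shows that the set is open.

Every element of $\mathcal S$ is a limit, as $N\to\infty$, of measures
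$$\mu_N=\frac1{2N}\sum_{j=1}^N(\delta_{y_j}+\delta_{-y_j}).$$
After a small perturbation we may assume that $y_1,\dots,y_N$, which depend on $N$, are linearly independent over $\mathbb Q$. We prove that $\eta(\mu_N)\to0$. By the Lipschitz property, it suffices to show that $\eta(\mu_N,z)\to0$ when $z$ is a finite convex combination of points
$$z(b,t)=\frac{\cosh((1-2/p)b+it)}{\cosh b}.$$
Choose pairs $(b_j,t_j)$, $j\le N$, from a fixed finite list, so that $N^{-1}\sum_jz(b_j,t_j)\to z$. Put $c_j=b_j/p-it_j/2$, and define on $\mathbb Z^N$
$$U(k)=\prod_{j=1}^N\exp\big((-1)^{k_j}c_j\big)\mathbf 1_{\{1\le k_j\le2N\}},\qquad\xi_j(k)=\exp\big(-2(-1)^{k_j}c_j\big).$$
Let $S_j$ be the average over the two neighbours in the $j$-th coordinate. The function $S_jU-\xi_jU$ vanishes unless $k_j\in\{0,1,2N,2N+1\}$. By the product form of $U$,
$$\|S_jU-\xi_jU\|_{\ell_p}\le CN^{-1/p}\|U\|_{\ell_p},$$
where $C$ depends only on $p$ and on the finite list.

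Under the probability proportional to $|U|^p$, the coordinates are independent, and $k_j$ is even with probability $e^{b_j}/(2\cosh b_j)$. The variables $\xi_j$ are thus independent and uniformly bounded, with
$$\mathbb E\xi_j=\frac{\cosh(b_j-2c_j)}{\cosh b_j}=z(b_j,t_j).$$
The law of large numbers gives
$$\frac{\|N^{-1}\sum_jS_jU-zU\|_{\ell_p}}{\|U\|_{\ell_p}}\le\Big(\mathbb E\Big|\frac1N\sum_j\xi_j-z\Big|^p\Big)^{1/p}+CN^{-1/p}\longrightarrow0.\tag{6}$$

The points $\sum_jk_jy_j$, for $k\in\{0,\dots,2N+1\}^N$, are distinct. Take a nonzero $\phi\in C_c^\infty$ whose translates by these points have disjoint supports, and set
$$u=\sum_kU(k)\,\phi\Big(\cdot-\sum_jk_jy_j\Big).$$
Then $\|\mu_N\star u-zu\|_p/\|u\|_p$ equals the left-hand side of (6). This proves density. The last assertion follows because even densities of class $C_c^\infty$ are dense in $\mathcal S$. $\square$

The next lemma gives one pair of densities that is unfavourable for all polynomials of a given degree.

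**Lemma 5.** *Let $\omega$ be a probability measure on $\Omega_p$ and let $m\ge1$. There are densities $f,g\in C_c^\infty$, with $g$ even, such that for all $q$ of degree at most $m$,*
$$\|q(g)\star f\|_p\ge\tfrac14\|q\|_{L_p(\omega)}\|f\|_p.$$

*Proof of Lemma 5.* Fix $\tau<1$ with $\tau^3>2^{-1/p}$. All polynomials below belong to the finite-dimensional space of degree at most $m$. Move a small fraction of the mass of $\omega$ to $m+1$ distinct points, and then discretize. We obtain a probability $\sum_jw_j\delta_{z_j}$ on $\Omega_p$, with finite support, such that
$$\mathcal N(q)=\Big(\sum_jw_j|q(z_j)|^p\Big)^{1/p}$$
is a norm and $\mathcal N(q)\ge\tau\|q\|_{L_p(\omega)}$.

By Lemma 4, (5) and the equivalence of norms, there are an even density $g\in C_c^\infty$ and functions $u_j\in C_c^\infty$ with $\|u_j\|_p=1$ such that
$$\|q(g)\star u_j-q(z_j)u_j\|_p\le(1-\tau)\mathcal N(q)\qquad\text{for all }q\text{ and }j.$$
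Translate the $u_j$ so far apart that the functions $g^{\star k}\star u_j$, $0\le k\le m$, have disjoint supports for different $j$. Then $u=\sum_jw_j^{1/p}u_j$ satisfies $\|u\|_p=1$ and $\|q(g)\star u\|_p\ge\tau\mathcal N(q)$.

Write $u=v_1-v_2+i(v_3-v_4)$, using the positive and negative parts of $\operatorname{Re}u$ and $\operatorname{Im}u$. Let $f\ge0$ be the sum of widely separated translates of $v_1,\dots,v_4$. Then $\|f\|_p^p\le2$ and
$$\|q(g)\star f\|_p^p=\sum_{l=1}^4\|q(g)\star v_l\|_p^p\ge4^{1-p}\tau^p\mathcal N(q)^p.$$
A sufficiently fine mollification of $f$ does not increase $\|f\|_p$ and costs at most one more factor $\tau$, uniformly in $q$. Therefore
$$\frac{\|q(g)\star f\|_p}{\|f\|_p}\ge\frac{2^{1/p}\tau^3}4\|q\|_{L_p(\omega)}.$$
It remains to divide $f$ by its integral. $\square$

**5.3. Proof of Theorem 1.** The inclusion of the spectrum is part of Lemma 2. By Lemma 4 and Baire's theorem, $\eta(\mu)=0$ on a dense $G_\delta$ set. For such $\mu$, every point of $\Omega_p$ is an approximate eigenvalue. This proves (1).

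The first inequality of part (2) follows from Lemma 4 and (5). For the second, let $S$ be convolution by $g$ and write
$$q(S)=\frac1{2\pi i}\oint_{|\Phi|=R}q(\zeta)(\zeta-S)^{-1}d\zeta.$$
By (3), $|q|\le e\max_{\Omega_p}|q|$ on the contour. We conclude with Lemma 2 and (4). $\square$

**5.4. Proof of Theorem 2.** Put $m=K+1$.

*Proof of part (1).* Consider the polynomials of degree at most $m$, with the supremum norm on $\Omega_p$. By (3), the functional $q\mapsto q(-\beta)$ has norm at most $e^{m\lambda}$ on this space. By the Hahn–Banach theorem, it is represented by a complex measure $\sigma$ on $\Omega_p$ of total variation at most $e^{m\lambda}$. With $\omega=|\sigma|/|\sigma|(\Omega_p)$, every residual satisfies
$$1=|q(-\beta)|\le e^{m\lambda}\|q\|_{L_p(\omega)}.$$
Lemma 5 and (1) give the result.

*Proof of part (2).* If $m\lambda<2$, take $H=0$. Suppose now that $m\lambda\ge2$. We use an average of Faber polynomials, combining the contour estimate of [18] with a Cesàro-type smoothing as in Strikwerda and Wade [17].

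Normalize $\Phi$ by $\Phi(-\beta)=e^\lambda$, so that it commutes with complex conjugation. Let $l=\lceil1/\lambda\rceil$. Then $2(l-1)\le m$, and
$$W(w)=w^{m-2l+2}\Big(\frac1l\sum_{j=0}^{l-1}w^j\Big)^2$$
is a polynomial of degree $m$. Let $Q$ be the polynomial part of the Laurent expansion of $W\circ\Phi$ at infinity. It is real and has degree $m$.

The function $(Q-W\circ\Phi)(\zeta)(\zeta-S)^{-1}$ is holomorphic outside $\Omega_p$ and is $O(|\zeta|^{-2})$ at infinity. Hence
$$Q(S)=\frac1{2\pi i}\oint_{|\Phi|=R}W(\Phi(\zeta))(\zeta-S)^{-1}d\zeta.$$
By Parseval's identity, the mean of $|W|$ on the circle of radius $R$ is at most $R^m/l\le e\lambda$. Lemma 2 and (4) give
$$\|Q(S)\|\le4e(m+1)\lambda\le B:=8em\lambda.$$
The same computation, with a point of $\Omega_p$ in place of $S$, gives $|Q|\le B$ on $\Omega_p$. Since $|W|\le1$ on the unit circle, the maximum principle yields $|Q-W\circ\Phi|\le B+1$ outside $\Omega_p$.

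Put $X=W(e^\lambda)$. The inequality of arithmetic and geometric means gives $X\ge e^{(m-l+1)\lambda}\ge e^{m\lambda-1}$. If $X\ge2B+1$, then
$$|Q(-\beta)|\ge X-B-1\ge\frac{XB}{2B+1},$$
and we take the residual $q=Q/Q(-\beta)$. Otherwise we take $q=1$. In both cases
$$\|q(S)\|\le\frac{2B+1}X\le e(16em\lambda+1)e^{-m\lambda}\le120(1+m\lambda)e^{-m\lambda}.$$

*Proof of part (3).* Apply Lemma 3 with $x=\beta-1$. For $1/4\le\alpha<1/2$ we have $2(1-2\alpha)\le x\le4(1-2\alpha)\le2$. $\square$

**5.5. Proof of Theorem 3.** Let $g$ be positive definite. By Lemma 2, the resolvent of $I-S$ at $\zeta$ has norm at most $1/(|\zeta|-a_p)$ when $|\zeta|>a_p$. Cauchy's formula on the circle of radius $a_p(1+1/K)$ gives
$$\|(I-S)^K\|\le e(K+1)a_p^K.$$
Since $\mathbf P=I-\alpha(I-S)$, the choice $\zeta=1/\alpha$ gives
$$\|\mathbf P^{-1}\|\le\frac1{1-a_p\alpha}\qquad\text{if }\alpha<1/a_p.\tag{7}$$

For the converse bounds, take $g=g_0\star g_0$, where $g_0$ is an even density. Then $\mathcal F[g]=\mathcal F[g_0]^2\ge0$. Let $0\le y\le\kappa_p$, so that $iy\in\Omega_p$. By Lemma 4 and (5), we can make $\|g\star u+y^2u\|_p$ arbitrarily small, with $\|u\|_p=1$.

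Taking $y=\kappa_p$ and using (5) again gives the lower bound in part (1). Taking $y^2=\min(\kappa_p^2,\beta)$ makes $\|\mathbf P[u]\|_p$ arbitrarily close to
$$1-\alpha-\alpha y^2=\max(1-a_p\alpha,0).$$
Together with (7), this proves part (2).

If $\alpha\ge1/a_p$, then $\beta\le\kappa_p^2$. Let $(f,g_0)$ be given by Lemma 5 with $m=2(K+1)$ and $\omega=\delta_{i\sqrt\beta}$. For every residual $q$, the polynomial $q(z^2)$ equals $1$ at $i\sqrt\beta$. This proves part (3), with $g=g_0\star g_0$. $\square$

**5.6. Proof of Theorem 4.**

*Upper bounds.* Let $q$ be the residual of $H$, let $E=\|q(g)\|_{p\to p}$ and let $M=\sup_{f\in\mathcal G}\|f\|_p$. We have
$$H(g)\star\widehat P-f=H(g)\star(\widehat P-\mathbf P[f])-q(g)\star f.\tag{8}$$
Since $H(S)=(I-q(S))\mathbf P^{-1}$ and $\mathbf P[f]\in\mathcal G$,
$$R_n(g,H)\le(1+E)\|\mathbf P^{-1}\|\,r_n+EM.$$
In part (1), $\|\mathbf P^{-1}\|\le1/(1-2\alpha)$, so it suffices that $E=o(r_n)$. For even $g$, Theorem 2 achieves this with degree $\lceil c\log(1/r_n)/\lambda_p(\alpha)\rceil$ for any $c>1$, and $1/\lambda_p(\alpha)\le(1-2\alpha)^{-\nu_p}$. For general $g$, use $q(z)=(-z/\beta)^{K+1}$. The upper bound of part (2) follows in the same way from Theorem 3(1) and (7).

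*A necessary condition.* Suppose that $R_n(g,H)\le Ar_n$. For every real $u$ with $\|u\|_p=r_n/2$, both $\widehat P_0+u$ and $\widehat P_0-u$ belong to $\mathcal E_n$. Subtracting the errors of the two plug-in estimators gives $\|H(g)\star u\|_p\le Ar_n$. Using also (8) with $\widehat P_0$, we obtain
$$\|H(g)\|_{p\to p}\le2A,\qquad\sup_{f\in\mathcal G}\|q(g)\star f\|_p\le2Ar_n.\tag{9}$$

*Lower bounds in part (1).* Let $m=K_n+1$. By the upper bound, $\log m=o(\log(1/r_n))$. Take $|y|$ larger than the diameter of the support of $f_0$, and let $\mu_0=(\delta_y+\delta_{-y})/2$. If $q$ has degree at most $m$ and $q(\cos t)=\sum_{|j|\le m}c_je^{ijt}$, then
$$\|q(\mu_0)\star f_0\|_p=\|f_0\|_p\,\|c\|_{\ell_p}\ge\frac{\|f_0\|_p}{2m+1}\max_{[-1,1]}|q|.$$
The maps $\mu\mapsto\mu^{\star j}\star f_0$ are continuous. By Lemma 4 and (5), we can therefore choose an even density $g$ near $\mu_0$ such that, for all $q$ of degree at most $m$,
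$$\|q(g)\star f_0\|_p\ge\frac{\|f_0\|_p}{4m+2}\max_{[-1,1]}|q|,\qquad\|q(g)\|_{p\to p}\ge\frac12\max_{\Omega_p}|q|.$$
By the definition of $K_n$ and (9), some residual of degree at most $m$ satisfies
$$\max_{[-1,1]}|q|\le Cmr_n,\qquad\max_{\Omega_p}|q|\le C,$$
where $C\ge1$ does not depend on $n$.

Put $x=\beta-1\le2$. Consider the disc with centre $-1$ and radius $2x$, slit along $[-1,-1+x]$. The harmonic measure of the slit, seen from $-\beta=-1-x$, is an absolute constant $\omega_0>0$. On the circle, (3), Lemma 3 and the symmetry of $\Omega_p$ give $\log|q|\le\log C+C_pmx^{\nu_p}$. Since $\log|q|$ is subharmonic,
$$0=\log|q(-\beta)|\le\omega_0\log(Cmr_n)+\log C+C_pmx^{\nu_p}.$$
Hence $\liminf_n m/\log(1/r_n)\ge\omega_0C_p^{-1}x^{-\nu_p}$. This is the stated bound, because $x\le4(1-2\alpha)$.

When all densities are allowed, choose $g$ so close to $\delta_y$ that $\|q(g)\star f_0\|_p\ge\frac12\|f_0\|_p\max_j|q_j|$ for all $q$ of degree at most $m$. A residual has $\max_j|q_j|\ge\beta^{-m}/(m+1)$. Then (9) gives $\liminf_n m/\log(1/r_n)\ge1/\log\beta$.

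*Lower bound in part (2).* Let $\alpha\ge1/a_p$ and fix any $A>0$. By Theorem 3(2), there are a positive definite density $g$ and a real nonzero $u\in C_c^\infty$ with $\|\mathbf P[u]\|_p\le\|u\|_p/(8A)$. Dilating $g$ and $u$ by the same large factor preserves this inequality and ensures that $v=u\star f_0$ satisfies $\|v\|_p\ge\|u\|_p/2$. Thus $\|\mathbf P[v]\|_p\le\|v\|_p/(4A)$.

Splitting $u$ into its positive and negative parts shows that $v$ is a linear combination of two elements of $\mathcal G$. If some $H$ satisfied $R_n(g,H)\le Ar_n$, then (1) and (9) would give
$$\|v\|_p\le2A\|\mathbf P[v]\|_p+\|q(g)\star v\|_p\le\tfrac12\|v\|_p+Cr_n,$$
with $C$ independent of $n$ and $H$. This is impossible for large $n$. Since $A$ is arbitrary, the theorem follows. $\square$
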